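# Game theoretic motion planning for two robots among moving obstacles: undecidability of warm-started best response

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two disc robots in the plane each minimize their own path length inside a time-varying polyhedral constraint set. Starting from a given collision-free pair of trajectories, they replan in turn. We ask whether the final cost or the waiting time can be predicted, and give three negative answers. (i) For every integer $\Gamma\ge2$ there is one fixed environment in which best responses, exact or with errors decaying at a suitable exponential rate, drive the total cost either to the optimum or to $\Gamma$ times the optimum, and it is undecidable from the initial pair which happens. (ii) In this environment the convergence time has no computable bound. (iii) For arbitrary unilateral updates, including those of the iNash algorithm, there are environments of $O(m)$ polytopes with $O(m)$-bit coordinates, and initial pairs, for which $2^m-2$ updates are needed to reach an equilibrium up to additive error one. Predicting the cost of that equilibrium is PSPACE-hard.

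## I. Introduction

Planning for several robots at once requires a search in the product of their state spaces. A popular way to avoid the product is to let one robot at a time improve its trajectory while the others keep theirs.

Zhu, Otte, Chaudhari and Frazzoli [1] develop this idea into the anytime iNash-trajectory algorithm. In their game, a robot's cost depends only on its own trajectory, and the robots interact only through collision avoidance. No cost ever increases, so every cost converges. Their bounds on computation and communication are linear in the number of robots, but concern a single iteration.

Monotone convergence gives no information on how long to wait or on what the limit is. To our knowledge, it has not been asked whether this information can be obtained at all. We show that in general it cannot, even for two robots and even when the social optimum is known explicitly.

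*Contributions.* Our main result, Theorem 3.1, is that two robots which alternately compute shortest collision-free trajectories can execute any counter program. The route of a robot stores the current line, and the sizes of three small swerves store the counters. The limiting cost is therefore undecidable. The environment is fixed and full-dimensional, and a number of accurate bits linear in $k$ and the input value suffices for the $k$th response. Theorem 4.1 removes all assumptions on how responses are chosen, and gives an exponential lower bound and PSPACE-hardness. It applies to iNash whatever graphs are sampled. Both theorems use moving obstacles and a prescribed initial pair.

*Literature review.* Nash equilibria for robots with independent goals are studied in [2]. Iterated best response is used to compute equilibria in, e.g., [3], [4]. The analysis in [1] invokes an argument from [5] in which a gap was later found [6]. Our results do not depend on that argument.

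Moving obstacles are used to encode computations in [7], [8], where a single planning query is shown to be hard. Here the computation takes place across successive queries. Finding a pure equilibrium is PLS-complete in congestion games [9] and in routing with crossing costs [10], and deciding convergence of asynchronous dynamics is PSPACE-complete [11]. These results use many players. In Section IV we borrow from the theory of local search [12] the idea of turning a space-bounded computation into an improving path by attaching a counter.

The closest undecidability results concern replicator dynamics in matrix games, which are Turing complete [13] and can have noncomputable basin probabilities [14]. Those constructions design the payoffs. In our setting the cost is Euclidean length, and every step of the simulation must be a Pareto improvement. That monotone convergence need not be effective goes back to Specker [15]. Storing a counter in the exponent of a real quantity is standard for hybrid systems; see, e.g., [16].

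## II. Problem formulation

An *environment* consists of a horizon $H$, two starting points, a speed bound $V$, and a constraint set $\mathcal X^F\subset\mathbb R^2\times[0,H]$. This set is a finite union of three-dimensional convex polytopes with rational vertices. A *trajectory* of a robot is a $V$-Lipschitz map $\sigma:[0,H]\to\mathbb R^2$ which begins at its starting point and satisfies $(\sigma(t),t)\in\mathcal X^F$. Thus the goal set is the last time slice. The Euclidean length of $\sigma$ is $\mathtt{Cost}(\sigma)$. A pair is *collision-free* if $\|\sigma^{[1]}(t)-\sigma^{[2]}(t)\|\ge1$ for all $t$.

This is the game of [1] for holonomic discs of radius $1/2$, with time as a state coordinate and $\mathcal X^F$ constraining the centers. We write $\mathrm{OPT}$ for the least total cost of a collision-free pair.

**Definition 2.1 (Equilibrium).** A *unilateral change* replaces one trajectory of a collision-free pair so that the pair remains collision-free. A pair is an *$\varepsilon$-Nash equilibrium* if no unilateral change lowers a cost by more than $\varepsilon$. For $\varepsilon=0$ it is a *Nash equilibrium*.

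**Definition 2.2 (Best response).** Fix the trajectory $\sigma$ of one robot. A trajectory of the other is *robust* if it keeps a fixed positive distance from the boundary of every time slice of $\mathcal X^F$, and a distance greater than one from $\sigma$. An *$\varepsilon$-best response* is a trajectory which is collision-free with $\sigma$ and costs at most $\varepsilon$ more than the infimum over robust trajectories.

An exact best response meets this definition for every $\varepsilon$. The robust infimum is the benchmark used for sampling-based planners [6].

### A. Primitives

*a) Coordinates.* Each robot describes a point by a pair (lateral, axial). This is $(x,y)$ for robot 1 and $(y,x)$ for robot 2. Each robot starts at $(10,0)$ in its own coordinates.

*b) Gates and tubes.* A *gate* consists of an integer time, a marked point, and a rectangle containing that point. The rectangle lies within $\rho\le1/100$ of the marked point in each coordinate. The *tube* of a sequence of gates is the union of the space-time convex hulls of consecutive rectangles. Its *skeleton* interpolates the marked points linearly.

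At every time the tube lies within $\sqrt2\rho$ of its skeleton. Linear interpolation between points of the gates stays in the tube, with positive clearance if the points are interior. Our constraint sets are unions of tubes. We take $V$ to be at least their spatial diameter, so all these interpolations obey the speed bound.

*c) Lanes and slots.* A *lane* $q$ belongs to one robot and has a lateral position $c_q\in\{10,20,30,\dots\}$. Different lanes of one robot have different positions. Put $W=10+\max_q c_q$.

A *slot* lasts six time units, during which each skeleton moves only axially. In an *idle slot*, all lanes follow the first row below. In a *meeting* of $(q,q')$, where $q$ and $q'$ belong to different robots, these two lanes follow their own rows and all others are idle. Each entry is the axial coordinate of a marked point.

| local time | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
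| idle | $0$ | | | $-W$ | | | $0$ |
| $q$ | $0$ | | $-g$ | $Z$ | $-g$ | | $0$ |
| $q'$ | $0$ | $-g'$ | $Z'+3$ | $Z'$ | $Z'+3$ | $-g'$ | $0$ |

A meeting has rational parameters $a,b\in(0,1)$, and
$$Z=c_{q'}-a,\qquad Z'=c_q+b,\qquad 2g+Z=2g'+Z'+6=W.$$
Every skeleton reverses direction at each of its gates. It travels exactly $W$ before local time 3 and exactly $W$ after it. A *crash* is a meeting with $(a,b)=(2/5,3/10)$.

**Lemma 2.1 (Separation).** *Within a slot, distinct tubes are disjoint. Tubes of different robots are at least $9$ apart at each time, except for those of $q$ and $q'$ during local times $[2,4]$ of their meeting. In a crash, any trajectory in $q$ collides with any trajectory in $q'$.*

*Proof.* Skeletons of one robot lie on parallel lines at least $10$ apart. One robot's axial axis is the other's lateral axis. Hence skeletons of different robots are at least $10$ apart unless both axial coordinates are positive. This happens only for $q,q'$ during $[2,4]$. There the axial coordinate of $q$ is at most $c_{q'}-a$ and that of $q'$ is at least $c_q+b$. The skeletons are therefore at least $\sqrt{a^2+b^2}$ apart, with equality at time 3. This number is $1/2$ in a crash, and will be $1$ in all other meetings. The claims follow since $2\sqrt2\rho<1/2$. ∎

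## III. Iterated best response

In this section we build an environment in which best responses execute a program.

### A. Environment statement

A two-counter program acts on integers $\nu_1,\nu_2\ge0$. It has one line $\mathtt{halt}$, and every other line has one of two forms, with $r\in\{1,2\}$:

- *Increment:* add one to $\nu_r$ and go to $\ell_+$.
- *Test:* if $\nu_r=0$, go to $\ell_0$; otherwise subtract one from $\nu_r$ and go to $\ell_+$.

By Minsky [17, Ch. 14], there is a program for which it is undecidable, given $\nu$, whether it halts from the counters $(\nu,0)$. Fix such a program and an integer $\Gamma\ge2$.

*Lanes.* Robot 2 has a lane for every line $\ell$. Robot 1 has a lane $(\ell,+)$ for every increment or test line, and a lane $(\ell,0)$ for every test line. These lanes are *ordinary*, and have positions at least $30$. Robot $i$ also has an *exit lane* $\star_i$ at position $20$.

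Ordinary lanes are joined by arcs with labels $\chi\in\{0,1\}^3$. Let $e_1,e_2,e_3$ be the unit vectors. An increment line $\ell$ gives
$$\ell\xrightarrow{\,e_r\,}(\ell,+)\xrightarrow{\,0\,}\ell_+,$$
and a test line gives
$$\ell\xrightarrow{\,e_{3-r}+e_3\,}(\ell,+)\xrightarrow{\,0\,}\ell_+,\qquad \ell\xrightarrow{\,e_1+e_2\,}(\ell,0)\xrightarrow{\,e_3\,}\ell_0 .$$
Let an arc add $\chi_r-\chi_3$ to $\nu_r$ for $r=1,2$. A run of the program is then a walk with two arcs per instruction, along which the counters stay nonnegative.

*Slopes.* Rational points are dense on the unit circle. Choose three such points $(a,b)$ with positive coordinates and with slopes $b/a$ equal to
$$3/4,\qquad \kappa_0\le10^{-2},\qquad \kappa_1\le10^{-6}\kappa_0 .$$
Each has $a\ge4/5>b$. Let $\beta$ be the least of their coordinates, and put $\rho=\beta/100$ and $R=\kappa_0/\kappa_1$.

*Schedule.* In the first time unit, lane $q$ goes from $(10,0)$ to $(c_q,0)$. Three *stages* $r=1,2,3$ follow. Let $P$ be the number of ordered pairs $(q,q')$ of lanes of different robots. Each stage consists of $P$ idle slots, one slot for each pair in a fixed order, and $P$ more idle slots. The slot of $(q,q')$ in stage $r$ is as follows.

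- If both lanes are ordinary, it is a meeting. Its parameters are the point of slope $\kappa_{\chi_r}$ if there is an arc $q\to q'$ with label $\chi$, and the point of slope $3/4$ otherwise.
- If $\{q,q'\}$ is $\{\star_1,\mathtt{halt}\}$ or $\{\star_1,\star_2\}$, it is idle.
- For all other pairs containing an exit lane, it is a crash.

Every skeleton travels $T=6PW$ in a stage. Call the distance it has traveled within the current stage its *mileage*. At local time 3 of the slot of $(q,q')$, all lanes have the same mileage $\tau(q,q')\in(T/3,2T/3)$, which does not depend on the stage.

In a last time unit, each lane moves in the negative axial direction. The length of this move is chosen so that exit skeletons have total length $L_\star=3T+11$ and ordinary skeletons have total length $L=\Gamma L_\star$.

*Gates.* Ranges are given relative to the marked point. The gate at time 0 is $[-\rho,\rho]^2$. For the other gates:

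- The axial range is $[0,\rho]$ at local maxima of the axial coordinate, including the gate at time 1. It is $[-\rho,0]$ at local minima, including the last gate.
- The lateral range is $[0,\rho]$ at time 1, $[-\rho,0]$ at the end of each stage, and $[-\rho,\rho]$ elsewhere.

The set $\mathcal X^F$ is the union of all tubes. By Lemma 2.1, every trajectory stays in one lane of its own robot from time 1 on. Its *offset* is its lateral coordinate minus $c_q$.

### B. Discussion

A shortest trajectory behaves like a taut string. If it has to swerve at one meeting, then its offset rises and falls linearly in the mileage over the whole stage. It is therefore displaced at all other meetings of that stage, and forces the other robot to swerve in turn. The slope of a meeting sets the ratio of the two swerves.

The counters are encoded in the ratios of the three swerves. At a test line the responding robot has two cheap lanes, and which is cheaper depends on whether the counter is zero. All swerves shrink geometrically. This makes every response an improvement, and makes the errors caused by the curvature of the discs summable.

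### C. Analysis

Throughout, $C$ denotes constants which depend only on the environment.

Let $q$ be an ordinary lane, let $\tau$ be one of the mileages $\tau(\cdot,\cdot)$, and let $X\in[0,\rho]^3$. The *tent* $(q,\tau,X)$ is obtained from the skeleton by giving the marked point at mileage $s$ of stage $r$ the offset
$$X_r\min\Big\{\frac s\tau,\ \frac{T-s}{T-\tau}\Big\}.\tag{1}$$
Its vertices lie in the gates, and its length is $L+E(\tau,X)$, where
$$E(\tau,X)=\sum_{r=1}^3\Big(\sqrt{\tau^2+X_r^2}+\sqrt{(T-\tau)^2+X_r^2}-T\Big).$$
For $0\le x\le s$ we have $x^2/(3s)\le\sqrt{s^2+x^2}-s\le x^2/(2s)$. Also $4/T\le1/\tau+1/(T-\tau)\le9/(2T)$. Hence
$$(\max X)^2/T\ \le\ E(\tau,X)\ \le\ 7(\max X)^2/T.\tag{2}$$

A trajectory in $q$ *clears* the tent if, for each $r$, its offset at the gate of mileage $\tau$ in stage $r$ is at least $X_r$. It is a *$\delta$-tent* of type $(q,\tau,X)$ if it clears the tent and costs at most $L+E(\tau,X)+\delta$.

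We need three lemmas. The first shows that tents are shortest and stable, the second reduces collision avoidance to single instants, and the third describes one response.

Let $p_0,\dots,p_n$ be the vertices of a tent, at gate times $t_0,\dots,t_n$. Let $d_j$ be the unit vector from $p_j$ to $p_{j+1}$, and put $d_n=0$.

**Lemma 3.1 (Taut trajectories).** *Every trajectory costs at least the length of the skeleton of its lane. If $\sigma$ clears $(q,\tau,X)$, then $\mathtt{Cost}(\sigma)\ge L+E(\tau,X)$. If $\sigma$ is a $\delta$-tent with $\delta\le1$, then:*

1. *the deviation $\xi_j=\sigma(t_j)-p_j$ has norm at most $C\sqrt\delta$, and its axial component is at most $2\delta$ in absolute value;*
2. *$\|y\|-\langle d_j,y\rangle\le\delta$ for $y=\sigma(t')-\sigma(t)$ whenever $t_j\le t\le t'\le t_{j+1}$.*

*Proof.* Put $\Delta_j=\sigma(t_{j+1})-\sigma(t_j)$. Let $A_j\ge0$ be the length of $\sigma$ on $[t_j,t_{j+1}]$ minus $\langle d_j,\Delta_j\rangle$. Since $\xi_0=0$, summation by parts gives
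$$\mathtt{Cost}(\sigma)-\sum_{j<n}\|p_{j+1}-p_j\|=\sum_{j<n}A_j+\sum_{j=1}^n\langle d_{j-1}-d_j,\xi_j\rangle.\tag{3}$$

We claim that the axial and lateral parts of each inner product are nonnegative. The axial component of $d_{j-1}-d_j$ is at least $1/2$ at a local maximum and at most $-1/2$ at a local minimum. This matches the sign of the axial range. The lateral component vanishes except at three kinds of gates:

- At time 1 it is at least $1/2$, and the lateral range is $[0,\rho]$.
- At the end of a stage it is nonpositive, and the range is $[-\rho,0]$.
- At mileage $\tau$ it is nonnegative, and $\sigma$ clears the tent.

This proves the claim and the cost bound. If the tent is replaced by a skeleton, the third case does not arise, so the bound holds for every trajectory in any lane.

For a $\delta$-tent, each nonnegative part in (3) is at most $\delta$. This gives the axial bound and $\|\xi_1\|\le4\delta$. The quantity defining $A_j$ is additive and nonnegative over subintervals, which gives item 2.

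The component of $\xi_{j+1}-\xi_j$ perpendicular to $d_j$ has square $\|\Delta_j\|^2-\langle d_j,\Delta_j\rangle^2\le2\|\Delta_j\|\delta$. For $1\le j<n$, the lateral component of $d_j$ is at most $\rho$ in absolute value. Together with the axial bound, this gives $\|\xi_{j+1}-\xi_j\|\le C\sqrt\delta$. Summing over $j$ proves item 1. ∎

Consider a meeting of ordinary lanes $(q,q')$ with parameters $(a,b)$. Let $\sigma$ in $q$ and $\sigma'$ in $q'$ have offsets $u$ and $u'$ at local time 3. In the coordinates of the robot using $q$,
$$D=\sigma'(3)-\sigma(3)=(b-\zeta'-u,\ a-\zeta+u'),\tag{4}$$
where $\zeta,\zeta'\in[0,\rho]$ are the absolute axial deviations of $\sigma,\sigma'$. Both components of $D$ are at least $\beta/2$, and $\|D\|\le2$. Define
$$h(u)=\sqrt{1-(b-u)^2}-a=\frac ba\,u+O(u^2).$$

**Lemma 3.2 (Contact).** *If $\|D\|\ge1$, then $u'\ge h(u)$. If $\sigma$ and $\sigma'$ are $\delta$-tents with $\delta\le1$, then their distance is at least $\|D\|-100\delta/\beta^2$ throughout the slot.*

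*Proof.* By (4), $\|D\|^2\le(b-u)^2+(a+u')^2$. This gives the first claim.

For the second, Lemma 2.1 leaves only local times $t\in[2,4]$. Both components of $\mathbf n=D/\|D\|$ are at least $\beta/4$. Let $d$ be the direction in which the tent of $\sigma'$ leaves its vertex at time 3, going forward or backward in time toward $t$. This vertex is an axial minimum, so
$$\langle\mathbf n,d\rangle\ge(1-\rho)\beta/4-\rho\ge\beta/5 .$$
Put $y=\sigma'(t)-\sigma'(3)$. If $\langle\mathbf n,y\rangle<0$, then $y/\|y\|$ is at distance at least $\beta/5$ from $d$. Item 2 of Lemma 3.1 then gives $\delta\ge\|y\|-\langle d,y\rangle\ge\|y\|\beta^2/50$. In either case $\langle\mathbf n,y\rangle\ge-50\delta/\beta^2$.

The vertex of $\sigma$ is an axial maximum, so the same argument applies to $\sigma$ with $-\mathbf n$. Adding the two bounds gives $\langle\mathbf n,\sigma'(t)-\sigma(t)\rangle\ge\|D\|-100\delta/\beta^2$. ∎

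**Lemma 3.3 (One response).** *There are constants $C_0,\bar\mu>0$ with the following property. Let $\sigma$ be a $\delta$-tent of type $(q,\tau,X)$, where $\delta>0$, $\min X>0$ and*
$$\mu:=\max X+\sqrt\delta/\min X\le\bar\mu .$$
*Let $q'$ be an ordinary lane of the other robot. Put $\tau'=\tau(q,q')$, and let $\kappa^{(r)}$ be the slope of the meeting of $(q,q')$ in stage $r$. Then there is $X'\in(0,\rho]^3$ such that:*

1. *$X'_r=\lambda\kappa^{(r)}X_re^{\eta_r}$, where $\lambda\in[1/2,1]$ does not depend on $r$ and $|\eta_r|\le C_0\mu\le\ln2$;*
2. *every trajectory in $q'$ which is collision-free with $\sigma$ clears $(q',\tau',X')$;*
3. *if $q\to q'$ is an arc, the infimum of the cost over robust trajectories is at most $L+E(\tau',X')+C_0\mu\delta$.*

*Proof.* Let $u_r$ be the offset of $\sigma$ at local time 3 of the meeting of $(q,q')$ in stage $r$. Put $X'_r=h(u_r)$, using the parameters of that meeting. Item 2 follows from Lemma 3.2.

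Let $\lambda$ be the minimum in (1) at $s=\tau'$. It lies in $[1/2,1]$ because $\tau,\tau'\in(T/3,2T/3)$. Lemma 3.1 gives $|u_r-\lambda X_r|\le C\sqrt\delta\le C\mu X_r$. The expansion of $h$ now gives item 1 for small $\bar\mu$. In particular,
$$\tfrac14\kappa^{(r)}X_r\le X'_r\le2\kappa^{(r)}X_r .\tag{5}$$

For item 3, put $K=3+300/\beta^2$, and let $\sigma'$ be the tent in $q'$ with peak mileage $\tau'$ and heights $X'_r+K\delta$. Since $\delta\le\mu^2X_r^2$, (5) shows that these heights are at most $X_r/40$ for small $\bar\mu$. By Lemma 2.1, only two meetings in each stage need to be checked.

In the meeting of $(q,q')$ we have $\zeta'=0$, $\zeta\le2\delta$ and $u'=h(u_r)+K\delta$. Hence $\|D\|^2\ge1+(K-2)\delta$. Since $\|D\|\le2$,
$$\|D\|\ge1+(K-2)\delta/3>1+100\delta/\beta^2 .$$

In the meeting of $(q',q)$ the roles in (4) are exchanged. Now $\zeta=0$, $0\le u\le X_r/40$, $\zeta'\le2\delta$ and $u'\ge X_r/2-C\sqrt\delta$. Project $D$ on the unit vector $(b,a)$. For small $\bar\mu$ this gives
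$$\|D\|\ge1+a(u'-u-\zeta')\ge1+X_r/5>1+100\delta/\beta^2 .$$

By Lemma 3.2, $\sigma'$ stays at distance greater than one from $\sigma$. Arbitrarily small moves of its vertices into the interiors of the gates make it robust. Finally, $\partial E/\partial X_r\le X_r$, so raising the heights by $K\delta$ adds at most $3K\delta\max X\le3K\mu\delta$ to the cost. ∎

We can now prove the main result.

**Theorem 3.1 (Universality).** *For the environment of Section III-A, $\mathrm{OPT}=2L_\star$. There are a rational $\theta\in(0,1)$ and an algorithm which maps each integer $\nu\ge0$ to a collision-free pair of rational polygonal trajectories with the following property. Start from that pair, let the robots move alternately beginning with robot 1, and let the $k$th move be any $\theta^{k+\nu}$-best response. Such responses always exist, and:*

1. *If the program halts from $(\nu,0)$ after $N$ instructions, then the total cost is at least $\Gamma\cdot\mathrm{OPT}$ during the first $2N$ moves, and it converges to $\mathrm{OPT}$.*
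2. *Otherwise every move is a strict improvement, and the total cost converges to $\Gamma\cdot\mathrm{OPT}$.*

*In both cases every uniform limit point is a Nash equilibrium.*

*Proof.* The two exit skeletons are collision-free, so Lemma 3.1 gives $\mathrm{OPT}=2L_\star$.

*Initial pair.* Put $\theta_1=(\kappa_1/8)^2$. Fix a positive rational $\mu_0\le\min\{\bar\mu,\rho\}$ with $C_0\mu_0\le\theta_1/2$ and $\mu_0^2\le1/T$. Put $S=\lfloor\sqrt R\rfloor$, $x_0=\mu_0/(2S)$, and
$$X^0=x_0\,(SR^{-\nu},\,S,\,1),\qquad \delta_k=\theta_1^k\big(\mu_0x_0R^{-\nu}/2\big)^2,\qquad \theta=\theta_1\mu_0^2x_0^2/8 .$$
Since $\theta_1\le R^{-2}$, we have $\theta^{k+\nu}\le\delta_k/2$ for $k\ge1$.

Robot 2 starts in the lane of the first line, and robot 1 in any ordinary lane. Both use tents with heights $X^0$ and the same peak mileage. At their meetings $u=u'\ge0$ and $\zeta=\zeta'=0$, so $\|D\|\ge1+(a-b)u\ge1$. The pair is collision-free by Lemma 3.2 with $\delta=0$.

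*Invariant.* Let $q_0,q_1,\dots$ be the walk of the program, with counters $\nu^k_1,\nu^k_2$ after $k$ arcs. Let $\sigma_0$ be the initial trajectory of robot 2, and let $\sigma_k$ be the $k$th response. We show that, as long as the walk lasts, $\sigma_k$ is a $\delta_k$-tent in lane $q_k$ whose heights $X^k$ satisfy
$$\mu_k:=\max X^k+\frac{\sqrt{\delta_k}}{\min X^k}\le2^{-k}\mu_0\quad(k\ge1),\tag{6}$$
$$\Big|\ln\frac{X^k_r}{X^k_3}-\Big(\frac12-\nu^k_r\Big)\ln R\Big|\le\frac1{10}+2C_0\mu_0\sum_{i<k}2^{-i}<\ln2\quad(r=1,2).\tag{7}$$
For $k=0$, the expression in (6) is at most $\mu_0$, and (7) holds. Assume the invariant for $k$, with $q_k\ne\mathtt{halt}$. The exit lane of the responding robot is excluded by a crash. For each of its ordinary lanes $q'$, let $M(q')$ be the largest height given by Lemma 3.3. We claim that
$$M(q')\ge4M(q_{k+1})\quad\text{for all }q'\ne q_{k+1}.\tag{8}$$

By (5), $M(q')\le\frac1{50}\max X^k$ if $q_k\to q'$ is an arc, and $M(q')\ge\frac3{16}\max X^k$ if it is not. It remains to compare the two arcs leaving a line $\ell=q_k$ which tests counter $r$. Measure heights in units of $\kappa_0X^k_3$, and use (5), (7) and $\sqrt R\ge1000$.

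- In lane $(\ell,0)$, the first two heights are at most $4/\sqrt R$ and the third lies in $[1/4,2]$. So $M(\ell,0)\in[1/4,2]$.
- In lane $(\ell,+)$, height $r$ lies between $\frac18R^{1/2-\nu_r^k}$ and $4R^{1/2-\nu_r^k}$, and the other two are at most $4/\sqrt R$. So $M(\ell,+)\ge125$ if $\nu_r^k=0$, and $M(\ell,+)\le1/250$ otherwise.

This proves (8).

Let $X^{k+1}$ be the heights for $q_{k+1}$, let $M$ be their maximum, and put $E=E(\tau(q_k,q_{k+1}),X^{k+1})$. We have $M\le\frac1{50}\max X^k$ and $\min X^{k+1}\ge\frac{\kappa_1}4\min X^k$. This gives (6) for $k+1$, and hence $\delta_{k+1}\le M^2/T$. By item 3 of Lemma 3.3, a response exists, and every response satisfies
$$\mathtt{Cost}(\sigma_{k+1})\le L+E+C_0\mu_0\delta_k+\tfrac12\delta_{k+1}\le L+E+\delta_{k+1}\le L+8M^2/T.\tag{9}$$
In any other ordinary lane, a trajectory which is collision-free with $\sigma_k$ costs at least $L+16M^2/T$. This follows from item 2 of Lemma 3.3, Lemma 3.1, (2) and (8). So $\sigma_{k+1}$ lies in $q_{k+1}$ and is a $\delta_{k+1}$-tent.

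The factor $\lambda$ cancels in ratios of heights. If $\chi$ is the label of the arc, then
$$\frac{X_r^{k+1}}{X_3^{k+1}}=\frac{X_r^k}{X_3^k}\,R^{-(\chi_r-\chi_3)}e^{\eta_r-\eta_3}.$$
This gives (7) for $k+1$ and completes the induction.

*Outcome.* Suppose the program does not halt. The largest height shrinks by a factor of at least $50$ per move. By (2) and (9), each move is a strict improvement and both costs tend to $L=\Gamma L_\star$. A limit point is collision-free and lies in ordinary lanes other than $\mathtt{halt}$, so both exits are blocked. Length is lower semicontinuous, so both of its costs equal $L$, the least possible value in an ordinary lane. It is therefore a Nash equilibrium.

Suppose the program halts. For $2N$ moves both robots use ordinary lanes, after which robot 2 is in $\mathtt{halt}$. Robot 1 now has robust trajectories in $\star_1$ with costs arbitrarily close to $L_\star<L-1$, so it moves there. Robot 2 then moves to $\star_2$. From then on each response costs at most $L_\star+\theta^{k+\nu}$. Every limit point is optimal, and hence a Nash equilibrium. ∎

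**Corollary 3.1 (No computable rate).** *For the runs of Theorem 3.1, it is undecidable from the initial pair whether the total cost tends to $\mathrm{OPT}$ or to $\Gamma\cdot\mathrm{OPT}$. However the responses are chosen, no computable function of the initial pair bounds the number of moves until the total cost is less than $\Gamma$ times its limit.*

*Proof.* A decision procedure would decide whether the program halts. A computable bound would bound $N$ whenever the program halts, and so would also decide this. ∎

Before the program halts, the gain per move decays geometrically, exactly as it does in a run that never halts. A rule that stops when gains become small therefore cannot distinguish the two limits.

## IV. Arbitrary better responses

The iNash algorithm accepts the first improvement that it finds on a sampled graph, so Theorem 3.1 does not describe its runs. We now give a lower bound which covers every update rule.

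### A. Environment statement

Fix a language $\mathcal L$ in PSPACE, an integer $\Gamma\ge2$, and an input $z$. The usual encoding of Turing machine configurations gives a fixed alphabet $\Theta$, a word $w^0\in\Theta^s$ of polynomial length $s\ge|z|$, and a local map
$$\Phi(w)_j=\phi(w_{j-1},w_j,w_{j+1})$$
with fixed boundary letters. We may assume that there is a letter $\mathtt{acc}$ with $\phi(\cdot,\mathtt{acc},\cdot)=\mathtt{acc}$, and that $z\in\mathcal L$ if and only if some $\Phi^k(w^0)$ begins with $\mathtt{acc}$. If this happens, it happens for all $k\ge|\Theta|^s$. Let $m$ be least with $2^m\ge|\Theta|^s+2$.

A *state* is a triple $(\pi,\gamma,w)$ with $\pi\in\mathbb Z_4$, $0\le\gamma<2^m$ and $w\in\Theta^s$. Robot 1 uses even $\pi$, and robot 2 uses odd $\pi$. For $\gamma\ge1$, the *successor* of the state is $(\pi+1,\gamma-1,\Phi(w))$.

*Graphs.* Each robot has a graph with a root and $m+s$ layers. Each vertex other than the root has an input letter and an output letter.

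- A vertex of layer $j\le m$ holds $\pi$, the $j$th least significant bit of $\gamma$, and the incoming borrow in the subtraction $\gamma-1$. The borrow is $1$ in layer 1. The input is the bit, and the output is the bit plus the borrow modulo 2. As an exception, a vertex of layer $m$ with bit $0$ and borrow $1$ has an output which matches no input.
- A vertex of layer $m+j$ holds $(\pi,w_{j-1},w_j,w_{j+1})$. Its input is $w_j$, and its output is $\Phi(w)_j$.

Edges join consistent vertices of consecutive layers. Paths from the root to the last layer then correspond bijectively to states, and layers have bounded size. Two vertices of the same layer, with phases $\pi$ and $\pi+1$, *conflict* if the output of the first differs from the input of the second. An even and an odd element of $\mathbb Z_4$ are consecutive in exactly one order. So two paths have no conflict exactly when one state is the successor of the other.

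Give weight $\omega(v)=2^{j-1}$ to vertices of layer $j\le m$ with bit $1$. Give weight $\Lambda$, fixed below, to vertices of layer $m+1$ with $w_1\ne\mathtt{acc}$. Other weights are zero. A state thus has total weight $\gamma$ if $w_1=\mathtt{acc}$, and $\gamma+\Lambda$ otherwise.

*Constraint set.* Treat each vertex $v$ as a lane, with positions $c_v$ running through consecutive multiples of $10$ and the root at $10$. All gates are squares $[-\rho,\rho]^2$. For $j=1,\dots,m+s$, schedule a transfer followed by a check.

During the *transfer*, vertices of layers $j-1$ and $j$ have stationary tubes at $(c_v,0)$. The edges $(v,v')$ between these layers are served one at a time. Each has a tube which passes in three unit steps through
$$(c_v,0),\quad(c_v,-g),\quad(c_{v'},-g),\quad(c_{v'},0),\qquad 2g+|c_v-c_{v'}|=W+\omega(v').$$
Note that $g\ge5$. During the *check*, only layer $j$ is present, and there is one crash for each conflicting pair.

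The horizon is $H=O(m)$, and we put $\rho=1/(100H)$. The skeleton of a path has length $L_0$ plus its weight, where $L_0=O(m^2)$ is the same for all paths and does not depend on $\Lambda$. Put $\Lambda=\Gamma(L_0+1)$.

### B. Analysis

**Lemma 4.1 (Realization).** *Every trajectory follows the path of exactly one state, and costs at least the length of its skeleton minus $1/2$. Two trajectories are collision-free if and only if one of their states is the successor of the other.*

*Proof.* The tube of an edge $(v,v')$ meets only the tube of $v$ in its first step, no other tube in its second step, and only that of $v'$ in its third. A trajectory therefore either stays at its vertex or travels from $v$ to $v'$. Layer $j-1$ disappears after the transfer, so exactly one edge is used.

At integer times the trajectory is within $\sqrt2\rho$ of the skeleton. Its length is therefore smaller by at most $2\sqrt2\rho H<1/2$. During transfers all axial skeleton coordinates are nonpositive, so the robots are far apart. Lemma 2.1, applied to the checks, gives the last claim. ∎

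**Theorem 4.1 (Complexity of arbitrary updates).** *Fix $\mathcal L\in\mathrm{PSPACE}$ and an integer $\Gamma\ge2$. From $z$ one can compute in polynomial time an integer $m\ge|z|$, an environment of $O(m)$ polytopes with $O(m)$-bit coordinates, a number $L_0$ with $2L_0\le\mathrm{OPT}\le2L_0+1$, and a collision-free initial pair, such that the following holds. Every sequence of unilateral changes from that pair to a $1$-Nash equilibrium has length at least $2^m-2$. Its final total cost is at most $\mathrm{OPT}+3$ if $z\in\mathcal L$, and at least $\Gamma\cdot\mathrm{OPT}$ otherwise.*

*Proof.* In a collision-free pair, call the robot holding the successor state the *leader* and the other the *follower*. Their counters sum to at least one, so $\mathrm{OPT}\ge2L_0$. A state with $\gamma=1$ and $w_1=\mathtt{acc}$, together with its successor, gives $\mathrm{OPT}\le2L_0+1$.

Start from the skeletons of $(0,2^m-1,w^0)$ and its successor. The word $\Phi^\gamma(w)$ is the same for a state and its successor. A unilateral change leaves one state fixed, so this word always equals $w^*=\Phi^{2^m-1}(w^0)$. The two counters are consecutive integers, so a change moves the smaller one by at most one.

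Suppose the leader's counter is positive. The follower can switch to the skeleton of the leader's successor. Since $\mathtt{acc}$ persists, its weight falls by at least $2$, and its cost by at least $3/2$. At a $1$-Nash equilibrium the leader therefore has counter $0$ and word $w^*$. The smaller counter began at $2^m-2$, which proves the length bound.

If $z\in\mathcal L$, the leader's weight is $0$. The follower may use the state with counter $1$ and word $\Phi^{2^m-2}(w^0)$, whose weight is $1$. Neither robot can gain more than one by switching to the corresponding skeleton, so the total cost is at most $2L_0+3$.

If $z\notin\mathcal L$, then $w^*$ does not begin with $\mathtt{acc}$, and neither does any preimage of it. The total cost is at least $2L_0+2\Lambda\ge\Gamma(2L_0+1)$. ∎

Such sequences exist: make changes which gain more than one until none is left. Predicting the cost of the equilibrium reached is therefore PSPACE-hard.

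### C. Comparison

Once both robots hold trajectories, an iteration of iNash makes at most two unilateral changes. From the pair of Theorem 4.1, it needs at least $2^{m-1}-1$ iterations and $2^m-2$ transmitted paths to reach a $1$-Nash equilibrium. This holds for every sampling rule and connection radius.

The per-iteration bounds of [1] are unaffected. The comparison of total effort with centralized planning is reversed in these instances, because the product of the two layered graphs, taken layer by layer, has only $O(m)$ vertices. A shortest conflict-free path in it gives a pair within one of the optimum. Table I summarizes the two results.

**Table I.** Two robots, moving obstacles, prescribed initial pair.

| | Theorem 3.1 | Theorem 4.1 |
|---|---|---|
| Updates | $\theta^{k+\nu}$-best responses | Any unilateral changes |
| Environment | Fixed | $O(m)$ polytopes |
| Social optimum | Explicit | Explicit within one |
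| Target | Limiting cost | A $1$-Nash equilibrium |
| Number of moves | No computable bound | At least $2^m-2$ |
| Predicting the cost | Undecidable | PSPACE-hard |

## V. Conclusions

Among moving obstacles, two robots which do nothing but shorten their own paths can carry out an arbitrary computation. From a prescribed initial pair, the limit of sufficiently accurate best responses is undecidable. Under arbitrary unilateral updates, reaching an equilibrium can take exponentially many changes and its cost is PSPACE-hard to predict. We do not know whether undecidability persists among static planar obstacles, or whether comparable bounds hold for the random initial pair that iNash generates itself.
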